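\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\pool}{pool}

\title{Depth--Width Trade-offs for Pooling in\\ In-Context Multi-Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context multi-operator learning asks one network to recognize an operator from example input and output pairs and then to evaluate it. Chiu et al.\ proved that the attention-free DeepOSets architecture can do this for every compact class of operators, provided the examples are dense and balanced. We determine how many pooled coordinates this guarantee costs, both for DeepOSets and for deeper pooling encoders such as stacked DeepSets, inducing-point attention and linear attention. With $r$ pooling layers, a class of $P$ operators can require $P^{1/r}$ pooled coordinates, up to a logarithmic factor, and this many always suffice. For $r=1$ the exact order is $P/\log P$. For Lipschitz families with $p$ parameters, the worst-case cost of accuracy $\eps$ is $\eps^{-p/r+o(1)}$, so no fixed depth removes the curse of dimensionality. In contrast, one softmax self-attention head with two-dimensional keys and values reduces the two costs to $2$ and $2p+2$. The lower bounds hold for arbitrary continuous layers in exact arithmetic. They rest on an $\ell^1$-robust version of the minrank theorem for random graphs, which we prove using Kadison--Singer partitions.
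\end{abstract}

\section{Introduction}

Neural operators approximate maps between function spaces, such as the solution operator of a differential equation \cite{chen1995,deeponet}. When the equation is only partly known, a single network can be trained on a whole class of operators and told which one to evaluate through a prompt of examples. The ICON model \cite{icon} reads this prompt with self-attention, at a cost quadratic in its length. DeepOSets \cite{deeposets,source} instead pools the examples into one latent vector, at linear cost, and passes that vector to a DeepONet.

Chiu, Nambiar, Syed, Siegel and Braga-Neto \cite{source} showed that pooling is enough for universality. For each compact class of operators and each tolerance, one DeepOSets network is accurate on all prompts that are sufficiently dense and reasonably balanced. They leave open how large the network must be. The latent dimension in their proof is proportional to a covering number of the input set, and one might hope for far less. The latent vector only has to say which operator generated the prompt. One real number can name a member of a finite class, and $p$ numbers can name a member of a $p$-parameter family. Even if a single pooling step cannot compute such a name, a few pooling layers might, still at linear cost.

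We show that both hopes fail, and we measure by how much. The obstruction is already present for finite classes, the simplest example in \cite{source}. It comes from the freedom that the balance condition leaves in the prompt. Slightly changing the frequency of examples on which two operators agree can exactly cancel, in every layer, the contribution of the examples on which they differ. Self-attention escapes because each example can measure how many similar examples are present and correct for it.

\subsection{Our Contributions}
By the \emph{width} of a pooling encoder we mean the total number of coordinates that it pools.
\begin{enumerate}
\item For \emph{finite classes} of $P$ operators, the worst-case width at any fixed depth $r$ lies between constant multiples of $P^{1/r}/\log P$ and $(P/\log P)^{1/r}$ (Theorem~\ref{thm:finite}). Polylogarithmic width is possible at depth of order $\log P/\log\log P$, and at no smaller order of depth.
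\item For \emph{Lipschitz families with $p$ parameters}, the worst-case width is $\eps^{-p/r+o(1)}$. A single family attains this rate at every fixed depth (Theorem~\ref{thm:param}).
\item One \emph{self-attention head} of dimension two, followed by mean pooling, needs only $2$ pooled coordinates for every finite class and $2p+2$ for every such family (Theorem~\ref{thm:attention}).
\item The known $n/\log n$ rank bound for matrices that vanish on a random pattern remains true when the entries on the pattern merely have bounded $\ell^1$ norm in each row (Theorem~\ref{thm:rank}).
\end{enumerate}

\section{Related Work}

The closest work is the qualitative universality theorem of \cite{source}. We keep its formulation of the problem and reuse its discretization arguments in Lemma~\ref{lem:probes}. Weihs and Schaeffer \cite{weihs} prove upper and lower complexity bounds for multiple operator learning when a description of the operator is given to the network. Our bounds concern the cost of inferring that description from a prompt.

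For DeepSets \cite{deepsets}, latent dimension lower bounds were proved by Wagstaff et al.\ \cite{wagstaff} and by Syed, Nambiar and Siegel \cite{syed}. The latter show that universality on sets of $m$ points in $\R^d$ needs dimension at least $d(m-1)$. Zweig and Bruna \cite{zweig} separate DeepSets with analytic activations from pairwise networks, and Young \cite{young} separates mean aggregation from attention for neural processes. These pooling lower bounds treat one pooling step, and their targets vary with the input set. In Theorem~\ref{thm:finite} the target takes only $P$ values and does not depend on which inputs were sampled.

Raj and Reddy \cite{raj} study repeated pooling as a form of adaptive in-context inference. Lower bounds for deep pooling or kernel attention have been obtained from communication complexity \cite{sanford,opazo,bhattacharyya}. They assume finite precision or noisy aggregation. Some restriction is needed there, since at a fixed length one exact real sum can encode a whole discrete input \cite{bhattacharyya}. We allow exact arithmetic, and use instead the requirement of \cite{source} that one continuous network serve all prompt lengths. Our hard class follows the tree pattern familiar from pointer chasing and round elimination \cite{nisan,miltersen}.

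Golovnev, Regev and Weinstein \cite{grw} proved that a random graph has minrank $\Theta(n/\log n)$ over finite fields, and Alon et al.\ \cite{alon} extended this to all fields. Both proofs count exact zero patterns, so they do not apply when the prescribed entries are only small. We borrow their idea of describing a matrix by a few sparse rows and columns. To make the description stable we use the reweighting lemma of Cohen et al.\ \cite{cohen} and the theorem of Marcus, Spielman and Srivastava \cite{mss}, iterated as in \cite{nou}. The upper bounds adapt two standard tools: random cuts that rarely pass near a given point \cite{bartal,indyk} and generic linear projections \cite{syc}.

\section{Mathematical Formulation}\label{sec:formulation}

Let $K_1,K_2\subset\R^d$ be compact. Throughout, $V\subset C(K_1)$ is compact and convex and has more than one element. Operators are continuous maps $G:V\to C(K_2)$, with norm $\|G\|=\sup_{u\in V}\|G(u)\|_{C(K_2)}$, and $\cK$ is a compact set of operators. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on their subscripts.

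\subsection{Classes of operators}
We consider finite classes and the following quantitative form of the parameterized classes in \cite{source}.

\begin{definition}[Lipschitz family]
A \emph{$p$-parameter Lipschitz family} is a class $\cK=\{G_\theta:\theta\in[0,1]^p\}$ with $\|G_\theta-G_{\theta'}\|\le|\theta-\theta'|_\infty$.
\end{definition}

\subsection{Prompts and accuracy}

\begin{definition}[$(\delta,C)$-discretization \cite{source}]
For $\delta>0$ and $C>1$, the inputs $u_1,\dots,u_m\in V$ form a \emph{$(\delta,C)$-discretization} if
\[
|\{i:u_i\in B(u,\delta/2)\}|<C\,|\{i:u_i\in B(v,\delta)\}|\qquad\text{for all }u,v\in V,
\]
where $B$ denotes an open ball.
\end{definition}

A network comes with finite grids $\bx\subset K_1$ and $\by\subset K_2$. It receives the tokens $z_i=(u_i(\bx),G(u_i)(\by))$, a query input $u_q(\bx)$ and a point $x_q\in K_2$.

\begin{definition}[Accuracy \cite{source}]\label{def:accuracy}
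A network is \emph{$(\eps,C)$-accurate on $\cK$} if there is a $\delta>0$ such that its output differs from $G(u_q)(x_q)$ by less than $\eps$ for all $G\in\cK$, $u_q\in V$, $x_q\in K_2$ and all $(\delta,C)$-discretizations, of any length.
\end{definition}

Our results hold whether or not prompts may repeat an input. The upper bounds allow repetitions, and the lower bounds use only distinct inputs.

\section{The Stacked DeepOSets Architecture}\label{sec:architecture}

A \emph{stacked DeepOSets network of depth $r$} computes
\begin{equation}\label{eq:stack}
h_\ell=\pool_{1\le i\le m}\Phi_\ell(z_i,h_1,\dots,h_{\ell-1})\in\R^{N_\ell},\qquad \ell=1,\dots,r,
\end{equation}
and outputs $\Psi(x_q)\cdot\rho(u_q(\bx),h_1,\dots,h_r)$. The maps $\Phi_\ell$, $\rho$ and $\Psi$ are arbitrary continuous functions. Each coordinate is pooled by a mean, a maximum or a minimum. The \emph{width} is $N_1+\dots+N_r$, and we call $(h_1,\dots,h_r)$ the \emph{transcript}. Depth one is the DeepOSets architecture of \cite{source}. As there, the prompt is encoded without looking at the query.

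The form \eqref{eq:stack} covers any encoder that alternates continuous tokenwise maps with pooling, because the state of a token is then a function of that token and the earlier pooled values. Softmax attention from a learned seed or an inducing point \cite{settransformer} is a quotient of means, and contributes $d_v+1$ to the width for values of dimension $d_v$. A normalized, non-causal linear attention head \cite{linearattention} with $d_k$ positive features contributes $d_k(d_v+1)$.

\begin{definition}
$W_r(\cK,\eps,C)$ is the least width of a depth-$r$ network that is $(\eps,C)$-accurate on $\cK$.
\end{definition}

The grids, the density $\delta$ and the size of the decoder are unrestricted in this definition.

\section{Depth and Width of Stacked DeepOSets}\label{sec:results}

In this section we state the results and outline their proofs. The Appendix gives the proofs in full.

\subsection{Finite classes}

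\begin{theorem}[Depth--width trade-off]\label{thm:finite}
Let $P\ge4$ and $1\le r\le\log P$ be integers.
\begin{enumerate}
\item[(a)] Every class $\cK$ of $P$ operators satisfies, for all $\eps>0$ and $C>1$,
\[
W_r(\cK,\eps,C)\lesssim r\Big(\frac{P}{\log P}\Big)^{1/r}.
\]
\item[(b)] There is a class $\cK$ of $P$ operators, each of norm at most one, such that for all $0<\eps<1$ and $C>1$,
\[
W_r(\cK,\eps,C)\gtrsim_C \frac{r\,P^{1/r}}{\log P}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In (b), the zero predictor has error at most one. Below the stated width, no network has a smaller worst-case error. For $r=1$ the two bounds match. For general $r$, part (b) shows that width $(\log P)^{O(1)}$ forces depth $\Omega(\log P/\log\log P)$, and part (a) gives width $O(\log^2P)$ at depth $\lceil\log P/\log\log P\rceil$.
\end{remark}

The lower bound comes from the following statement about matrices. The entries outside the sum in \eqref{eq:pattern} are unconstrained and may be arbitrarily large.

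\begin{theorem}[Robust minrank]\label{thm:rank}
There is an absolute constant $c_0>0$ such that for every $n\ge2$ some $\sigma\in\{\pm1\}^{n\times n}$ has the following property. Let $L\ge1$ and $b\in\{\pm1\}^n$, and let $M\in\R^{n\times n}$ satisfy
\begin{equation}\label{eq:pattern}
M_{aa}=1,\qquad \sum_{j\ne a:\ \sigma_{aj}=b_j}|M_{aj}|\le L\qquad\text{for all }a\in[n].
\end{equation}
Then $\rank M\ge c_0\,n/(L^2+\log n)$.
\end{theorem}

\begin{proof}[Overview of the proof of Theorem~\ref{thm:finite}]
For (b), we place disjoint bumps in $V$ and index them by the leaves of an $n$-ary tree of depth $r$. An operator is specified by a leaf and by the sign of the bump at that leaf. Wherever the path to the leaf takes branch $a$, all bumps below a sibling branch $j$ receive the sign $\sigma_{aj}$.

An adversary descends one level per pooling layer. It looks for a branch $a$ such that any change of signs below $a$ can be cancelled by slightly reweighting the examples below its siblings. If there is no such branch, linear separation produces a matrix satisfying \eqref{eq:pattern} whose rank is at most the width plus one. For a narrow network this contradicts Theorem~\ref{thm:rank}. After $r$ steps, two operators at distance two have the same transcript.

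For (a), we arrange the operators as the leaves of a decision tree. One pooled coordinate reveals whether the true leaf lies to the left or right of a given leaf, so each layer performs a step of a multiway search. In the last layer one coordinate can make logarithmically many distinctions, which gains the factor $\log P$.
\end{proof}

\subsection{Compact classes and parameterized families}

\begin{theorem}[Curse of dimensionality at every depth]\label{thm:param}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $A$ such that, if $\cK$ is covered by $P\ge2$ closed balls of radius $\tau>0$ centered in $\cK$, then for all $r\ge1$ and $C>1$,
\[
W_r(\cK,A\tau\log^2P,C)\lesssim rP^{1/r}\log P.
\]
In particular, every $p$-parameter Lipschitz family satisfies, for $0<\eps\le1/2$,
\[
W_r(\cK,\eps,C)\lesssim_{p,r}\eps^{-p/r}\log^{1+2p/r}(1/\eps).
\]
\item[(b)] Suppose that $V$ has affine dimension at least $p$. There is a $p$-parameter Lipschitz family $\cK$, consisting of uniformly Lipschitz operators, such that for all $r\ge1$, all $C>1$ and all sufficiently small $\eps$,
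\[
W_r(\cK,\eps,C)\gtrsim_{p,r,C}\eps^{-p/r}\big/\log^{1+3/r}(1/\eps).
\]
\end{enumerate}
\end{theorem}

For the family in (b), the ratio $\log W_r(\cK,\eps,C)/\log(1/\eps)$ therefore tends to $p/r$ for each $r$. Every additional layer lowers the exponent, but even for one parameter the width remains polynomial in $1/\eps$.

\begin{proof}[Overview of the proof]
For (b), we embed the hard finite classes of all scales and depths in one parameter cube. For (a), the difficulty is that a continuous network cannot reliably decide a test when the operator lies near its threshold. We build $O(\log P)$ random decision trees such that each operator stays away from the thresholds in most of them. We search all the trees in parallel and take the median of the predictions.
\end{proof}

\subsection{Comparison with self-attention}

Now let one softmax head act on the prompt before it is pooled:
\begin{equation}\label{eq:attention}
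a_i=\frac{\sum_j e^{\mathsf q(z_i)\cdot\mathsf k(z_j)}\,\mathsf v(z_j)}{\sum_j e^{\mathsf q(z_i)\cdot\mathsf k(z_j)}},\qquad h=\frac1m\sum_{i=1}^m\Phi(z_i,a_i)\in\R^N.
\end{equation}
The output is $\Psi(x_q)\cdot\rho(u_q(\bx),h)$. All maps are continuous, and the encoder still does not see $u_q$ or $x_q$.

\begin{theorem}[One head suffices]\label{thm:attention}
Let $\eps>0$ and $C>1$. There is an $(\eps,C)$-accurate network of the form \eqref{eq:attention}, with $\mathsf q,\mathsf k,\mathsf v$ taking values in $\R^2$, that has $N=2$ if $\cK$ is finite and $N=2p+2$ if $\cK$ is a $p$-parameter Lipschitz family.
\end{theorem}

\begin{proof}[Overview of the proof]
A generic linear combination of the outputs at finitely many probe inputs identifies the operator to the required accuracy. Mean pooling would compute this combination, except that it multiplies each term by the unknown proportion of examples near the probe. The attention head lets each example compute that proportion, relative to a common reference, and divide by it.
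\end{proof}

\section{Discussion and Limitations}

The lower bounds show how far the guarantee in Definition~\ref{def:accuracy} can be improved for general classes. The hard operators agree with one another on open sets of inputs, so they are not analytic. We claim no lower bound for the Burgers or Darcy families tested in \cite{source}. The bounds also use two features of that paper's formulation. First, the encoder does not see the query; otherwise it could simply average the nearby examples. Second, the same continuous maps are used at all prompt lengths. The length of the hard prompts depends on the network, and we do not cover sum pooling or layers that depend on $m$.

The upper bounds control the number of pooled coordinates, and not the number of parameters or the precision. The pooling constructions use features of widely different magnitudes, and the attention construction uses large scores. Finally, for $r\ge2$ a factor $(\log P)^{1-1/r}$ remains between the two parts of Theorem~\ref{thm:finite}, and logarithmic factors remain in Theorem~\ref{thm:param}.

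\section{Conclusion}

Pooling encoders are universal for in-context multi-operator learning, but their worst-case width is governed by the number of distinguishable operators. At depth $r$ it is the $r$-th root of that number, up to logarithmic factors. This holds even for finite classes and one-parameter families, and for every balance constant $C>1$. For both kinds of class, one self-attention head reduces the number of pooled coordinates to a constant.

\appendix

\section{Proof of Theorem~\ref{thm:rank}}

We first rescale a low-rank matrix so that its mass is spread out. We then show that a few rows and columns determine such a matrix approximately. This leaves few enough possibilities for a union bound over a random $\sigma$.

A subspace of $\R^n$ is \emph{$\gamma$-flat} if each of its vectors $v$ satisfies $v_i^2\le\gamma|v|^2$ for all $i$, where $|\cdot|$ is the Euclidean norm. An $n\times n$ matrix is \emph{$\gamma$-regular} if
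\begin{itemize}
\item its row space and its column space are $\gamma$-flat,
\item each row and each column has norm at most one, and
\item its squared Frobenius norm is at least $n/4$.
\end{itemize}
The first lemma is due to Cohen et al.\ \cite{cohen}. We include a short proof.

\begin{lemma}\label{lem:flat}
Let $\mathcal E\subset\R^n$ be a subspace of dimension $N$, and let $0<\gamma<1$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $N/\gamma$ of whose diagonal entries differ from one, such that $D\mathcal E$ is $\gamma$-flat.
\end{lemma}

\begin{proof}
Write $\mathcal E=\{(q_i\cdot c)_{i=1}^n:c\in\R^N\}$. For $\kappa>0$ put $\Sigma(x)=\kappa\,\mathrm{Id}+\sum_ix_iq_iq_i^T$, and maximize $\gamma\sum_i\ln x_i-\ln\det\Sigma(x)$ over $x\in(0,1]^n$. The maximum exists because the second term is bounded. At a maximizer, $\ell_i:=x_iq_i^T\Sigma(x)^{-1}q_i\le\gamma$, with equality if $x_i<1$. Since $\sum_i\ell_i\le N$, at most $N/\gamma$ coordinates are less than one. By Cauchy--Schwarz,
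\[
x_i(q_i\cdot c)^2\le\gamma\Big(\kappa|c|^2+\sum_jx_j(q_j\cdot c)^2\Big).
\]
Take a subsequential limit $x$ as $\kappa\to0$, and let $D=\diag(\sqrt{x_i})$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $M\in\R^{n\times n}$ have unit diagonal and rank $N$, and suppose $\gamma:=8N/n<1$. There is a $\gamma$-regular matrix $\widetilde M$ with $|\widetilde M_{aj}|\le|M_{aj}|$ for all $a,j$.
\end{lemma}

\begin{proof}
We begin with a scaling of Sinkhorn type. Maximize
\[
\sum_a\ln x_a+\sum_j\ln y_j-\sum_{a,j}x_ay_jM_{aj}^2
\]
over $x,y\in(0,1]^n$, and put $M'_{aj}=\sqrt{x_ay_j}\,M_{aj}$. The first-order conditions say that row $a$ of $M'$ has norm at most one, with equality if $x_a<1$, and likewise for columns. If $x_a=y_a=1$, then $M'_{aa}=1$. So for every $a$, either row $a$ or column $a$ has norm one. Hence $\|M'\|_F^2\ge n/2$.

Apply Lemma~\ref{lem:flat} to the column space and the row space of $M'$, obtaining $D_1$ and $D_2$, and let $\widetilde M=D_1M'D_2$. Its column and row spaces are contained in $\gamma$-flat spaces. At most $n/8$ rows and $n/8$ columns have been scaled, so $\|\widetilde M\|_F^2\ge n/2-n/4$.
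\end{proof}

The next lemma uses the following result \cite[Corollary~1.5]{mss}. If finitely many vectors satisfy $\sum_iq_iq_i^T=\mathrm{Id}$ and $|q_i|^2\le\beta$, then the indices can be split into two sets, on each of which $\|\sum q_iq_i^T\|\le(1/\sqrt2+\sqrt\beta)^2$.

\begin{lemma}\label{lem:partition}
Let $\mathcal E\subset\R^n$ be $\gamma$-flat with $\gamma\le1/200$, and let $R$ be the power of two with $1/400<R\gamma\le1/200$. Then $[n]$ can be partitioned into $R$ sets $I$, each satisfying $|v|^2\le9R\,|v_I|^2$ for all $v\in\mathcal E$.
\end{lemma}

\begin{proof}
Let $q_i$ be the rows of a matrix whose columns are an orthonormal basis of $\mathcal E$. Then $\sum_iq_iq_i^T=\mathrm{Id}$ and $|q_i|^2\le\gamma$. Put $\Sigma_I=\sum_{i\in I}q_iq_i^T$ and $s_k=(2^k\gamma)^{-1/2}-7$, so that $s_k\ge7$ whenever $2^k\le R$. For these $k$ we construct a partition into $2^k$ sets with $\Sigma_I\succeq s_k^2\gamma\,\mathrm{Id}$. The case $k=0$ is clear.

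Given such a set $I$, the vectors $\Sigma_I^{-1/2}q_i$, $i\in I$, have squared norm at most $s_k^{-2}$. Split them by the quoted result. The upper bound for one half is a lower bound for the other, so each half $I'$ satisfies
\[
\Sigma_{I'}\succeq\Big(\frac12-\frac{\sqrt2}{s_k}-\frac1{s_k^2}\Big)\Sigma_I\succeq\Big(\frac{s_k^2}2-\sqrt2s_k-1\Big)\gamma\,\mathrm{Id}\succeq\Big(\frac{s_k}{\sqrt2}-2\Big)^2\gamma\,\mathrm{Id}.
\]
Since $s_k/\sqrt2-2\ge s_{k+1}$, the induction continues. At $2^k=R$ the lower bound is at least $49\gamma\ge1/(9R)$.
\end{proof}

\begin{lemma}\label{lem:fingerprint}
There is an absolute constant $0<c_1\le1/3200$ such that the following holds for $n\ge2$ and $\gamma_0=c_1/\log n$. Each $\gamma_0$-regular matrix $M$ can be assigned a \emph{fingerprint}, which includes a threshold $\tau>0$ and the number $f$ of entries with $|M_{aj}|\ge\tau$, so that:
\begin{enumerate}
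\item[(i)] $f\ge100$, and $\tau f\ge n/(32\sqrt\gamma)$ whenever $M$ is $\gamma$-regular with $\gamma\le\gamma_0$;
\item[(ii)] matrices $M,M'$ with the same fingerprint satisfy $\|M-M'\|_F^2\le\tau^2f/32$;
\item[(iii)] at most $2^{-n}e^{f/16}$ fingerprints occur with a given $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The threshold.} Let $\nu(t)$ count the entries of absolute value at least $t$. Choose $\tau\in\{1,\frac12,\frac14,\dots\}$ to maximize $\tau\nu(\tau)$, and put $f=\nu(\tau)$. For any $t$ in the same set,
\begin{equation}\label{eq:tail}
\sum_{|M_{aj}|<t}M_{aj}^2\le\sum_{i\ge1}(2^{1-i}t)^2\,\nu(2^{-i}t)\le4t\,\tau f.
\end{equation}
The entries of a $\gamma$-regular matrix have absolute value at most $\sqrt\gamma$. Taking $\sqrt\gamma<t\le2\sqrt\gamma$ in \eqref{eq:tail} gives $n/4\le8\sqrt\gamma\,\tau f$. Since $\tau\le\sqrt{\gamma_0}$ and $f\le n^2$, we also get
\begin{equation}\label{eq:ftau}
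f\ge\frac n{32\gamma_0}\ge100,\qquad\tau\ge\frac1{32n}.
\end{equation}
This proves (i).

\emph{The fingerprint.} Let $\xi=2^{-20}$. Round each entry of $M$ toward zero to a multiple of $\xi\tau$. Call the result $A$, and put $E=M-A$. Then $A$ has $\nu(\xi\tau)\le f/\xi$ nonzero entries, and \eqref{eq:tail} gives
\[
\|E\|_F^2\le(f/\xi)(\xi\tau)^2+4\xi\tau^2f=5\xi\tau^2f.
\]
Apply Lemma~\ref{lem:partition} with $\gamma_0$ to the column space and the row space of $M$. Choose a set $I$ of rows and a set $J$ of columns independently and uniformly from the two partitions. Let $Q_1$ count the nonzero entries of $A$ that lie in the rows $I$ or the columns $J$. With subscripts denoting submatrices, let
\[
Q_2=R\|E_{I\cdot}\|_F^2+R\|E_{\cdot J}\|_F^2+R^2\|E_{IJ}\|_F^2 .
\]
The expectations of $Q_1$ and $Q_2$ are at most $2f/(\xi R)$ and $15\xi\tau^2f$. Dividing each quantity by its bound and adding, we find $I,J$ with
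\begin{equation}\label{eq:cheap}
Q_1\le\frac{4f}{\xi R},\qquad Q_2\le30\xi\tau^2f.
\end{equation}
The fingerprint is $(\tau,f,I,J,A_{I\cdot},A_{\cdot J})$.

\emph{Stability.} Let $M$ and $M'$ share a fingerprint. By Lemma~\ref{lem:partition} there are matrices $X,Y$ of operator norm at most $3\sqrt R$ with $M=XM_{I\cdot}$ and $M'=M'_{\cdot J}Y$. In particular $M_{\cdot J}=XM_{IJ}$ and $M'_{I\cdot}=M'_{IJ}Y$. Hence $\Delta=M-M'$ satisfies
\[
\Delta=X\Delta_{I\cdot}+\Delta_{\cdot J}Y-X\Delta_{IJ}Y.
\]
On the rows $I$ and the columns $J$ we have $\Delta=E-E'$. So \eqref{eq:cheap} gives $\|\Delta\|_F\le2(3+3+9)\sqrt{30\xi f}\,\tau$. Since $27000\,\xi\le1/32$, this proves (ii).

\emph{Counting.} Fix $f$. By \eqref{eq:ftau}, there are at most $32n\cdot4^n$ choices of $(\tau,I,J)$. By \eqref{eq:cheap}, the fingerprint lists at most $1600\gamma_0f/\xi$ nonzero entries. Each has at most $n^2$ possible positions and $64n/\xi$ possible values. As $n\le32\gamma_0f$, the number of fingerprints multiplied by $2^n$ is at most $\exp(O(\gamma_0f\log n))$, with an absolute implied constant. A sufficiently small $c_1$ gives (iii).
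\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For each fingerprint, fix one matrix $M^*$ that has it, and let $T^*$ be the set of $f$ positions where $|M^*_{aj}|\ge\tau$. These choices do not involve $\sigma$.

Choose $\sigma$ uniformly at random and put $S_b=\{(a,j):\sigma_{aj}=b_j\}$. For a fixed $b$ and a fixed fingerprint, Hoeffding's inequality bounds the probability of $|T^*\cap S_b|\le f/4$ by $e^{-f/8}$. By Lemma~\ref{lem:fingerprint}, the sum over all $b$ and all fingerprints is at most $\sum_{f\ge100}e^{-f/16}<1$. Fix a $\sigma$ for which $|T^*\cap S_b|>f/4$ in every case.

Let $M$ satisfy \eqref{eq:pattern}, and put $\gamma=8\rank(M)/n$. If $\gamma>\gamma_0$ we are done. Otherwise take $\widetilde M$ from Lemma~\ref{lem:regular}. It is $\gamma_0$-regular, so it has a fingerprint. By Lemma~\ref{lem:fingerprint}(ii), it differs from $M^*$ by $\tau/2$ or more in at most $f/8$ positions. Thus $|\widetilde M_{aj}|\ge\tau/2$ in at least $f/8$ positions of $S_b$, and
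\[
2Ln\ge(L+1)n\ge\sum_{(a,j)\in S_b}|\widetilde M_{aj}|\ge\frac{\tau f}{16}\ge\frac n{512\sqrt\gamma}.
\]
Therefore $\gamma\ge(1024L)^{-2}$, which completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds in Theorems~\ref{thm:finite} and~\ref{thm:param}}

We first construct a net whose packing and covering properties survive small perturbations.

\begin{lemma}\label{lem:net}
For every $\delta>0$ there is a finite set $U\subset V$ with pairwise distances greater than $\delta$ and with $\max_{v\in V}\dist(v,U)<\delta$.
\end{lemma}

\begin{proof}
Let $\bar u=\sum_{i\ge1}2^{-i}v_i\in V$, where $(v_i)$ is dense in $V$. For $s\in K_1$, the set $V(s)=\{u(s):u\in V\}$ is an interval. Whenever it is nondegenerate, $\bar u(s)$ lies in its interior. Take a set $U$ of largest cardinality with pairwise distances greater than $\delta$, and move its points slightly toward $\bar u$. This preserves the separation and gives each $u\in U$ the same interior property.

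Suppose that some $v\in V$ has distance at least $\delta$ from every $u\in U$. For each $u$ choose $s$ with $|u(s)-v(s)|\ge\delta$. Since $u(s)$ is interior to $V(s)$, an arbitrarily small move of $u$ along a segment in $V$ makes this inequality strict. After these moves we can add $v$ to $U$, contradicting maximality. So $\dist(v,U)<\delta$ on $V$, and the maximum is attained by compactness.
\end{proof}

We now define the hard class. Fix $n\ge2$, $r\ge1$, $H>0$ and the matrix $\sigma$ of Theorem~\ref{thm:rank}. For $\omega\in[n]^r$, let $g_\omega:V\to[0,H]$ be continuous functions with maximum $H$, such that the sets $\{g_\omega>0\}$ are disjoint. For $\omega\in[n]^r$ and $b\in\{\pm1\}$, let $G_{\omega,b}(u)$ be the constant function with value
\begin{equation}\label{eq:hard}
\sum_{\omega'\in[n]^r}s^{\omega,b}_{\omega'}\,g_{\omega'}(u),\qquad
s^{\omega,b}_{\omega'}=\begin{cases}b&\text{if }\omega'=\omega,\\ \sigma_{\omega_i\omega'_i}&\text{if $\omega$ and $\omega'$ first differ at position }i.\end{cases}
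\end{equation}

\begin{proposition}\label{prop:lower}
Let $0<\eps<H$, $C>1$ and $L=4C/(C-1)$. If a network of depth $r$ and width $W$ is $(\eps,C)$-accurate on the $2n^r$ operators $G_{\omega,b}$, then
\[
W+1\ge\frac{c_0\,n}{L^2+\log n}.
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails. Take $\delta$ from Definition~\ref{def:accuracy} and $U$ from Lemma~\ref{lem:net}. Put $\eta=2/L=(C-1)/(2C)$, so that $(1+\eta)/(1-\eta)<C$. A \emph{weighting} is a vector $w\in[1-\eta,1+\eta]^U$ with $\sum_uw_u=|U|$. Define the transcript of a pair $(G,w)$ by running \eqref{eq:stack} on the tokens $z_G(u)=(u(\bx),G(u)(\by))$, $u\in U$. Means use the weights $w_u/|U|$, while maxima and minima range over $U$. We claim that
\begin{equation}\label{eq:collision}
(G_{\omega,+},w^+)\text{ and }(G_{\omega,-},w^-)\text{ have the same transcript for some }\omega,\,w^+,\,w^-.
\end{equation}

\emph{Step 1: the invariant.} Assume for now that all coordinates are pooled by means. Steps 1--3 do not use continuity of the layers. For a word $v\in[n]^k$, let $\cK_v$ consist of the operators $G_{\omega,b}$ for which $\omega$ begins with $v$. Let $U_v$ consist of the $u\in U$ with $g_\omega(u)>0$ for some such $\omega$. We prove the following by induction on $k=0,\dots,r$.
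\begin{quote}
There are $v\in[n]^k$ and vectors $h_1,\dots,h_k$ such that every $G\in\cK_v$ has a weighting $w^G$, equal to one on $U_v$, for which the transcript of $(G,w^G)$ begins with $h_1,\dots,h_k$.
\end{quote}
For $k=0$ take all weights equal to one. The case $k=r$ gives \eqref{eq:collision}. Suppose that the statement holds for some $k<r$, and collect the features used up to the next layer in the map
\[
F(z)=\big(1,\ \Phi_1(z),\ \Phi_2(z,h_1),\ \dots,\ \Phi_{k+1}(z,h_1,\dots,h_k)\big).
\]
It has at most $W+1$ coordinates. Let $F^\pm(u)$ be its value at the token with input $u$ and constant output $\pm\sum_\omega g_\omega(u)$. Writing $va$ for the word $v$ followed by $a\in[n]$, we record two consequences of \eqref{eq:hard}. All operators in $\cK_{va}$ agree on $U\setminus U_{va}$. For each such operator $G$, we have $F(z_G(u))=F^{\sigma_{aj}}(u)$ whenever $u\in U_{vj}$ and $j\ne a$.

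\emph{Step 2: some branch is hidden.} Call $a\in[n]$ \emph{hidden} if every vector $\sum_{u\in U_{va}}t_u(F^+(u)-F^-(u))$ with $|t_u|\le1$ belongs to the compact convex set
\[
Z_a=\Big\{\sum_{j\ne a}\sum_{u\in U_{vj}}t'_u\,F^{\sigma_{aj}}(u):\ |t'_u|\le\eta\Big\}.
\]
Suppose that no $a$ is hidden. Separation gives linear functionals $\lambda_a$ with
\[
\sum_{u\in U_{va}}\big|\lambda_a(F^+(u)-F^-(u))\big|>\eta\sum_{j\ne a}\sum_{u\in U_{vj}}\big|\lambda_a(F^{\sigma_{aj}}(u))\big|.
\]
Choose $b_a\in\{\pm1\}$ to maximize $\sum_{u\in U_{va}}|\lambda_a(F^{b_a}(u))|$. This sum is positive, and we scale $\lambda_a$ to make it one. The left side above is then at most two, so the double sum on the right is at most $2/\eta=L$. Define
\[
q_j=\sum_{u\in U_{vj}}\sign\big(\lambda_j(F^{b_j}(u))\big)\,F^{b_j}(u),\qquad M_{aj}=\lambda_a(q_j).
\]
Then $M_{aa}=1$ and $|M_{aj}|\le\sum_{u\in U_{vj}}|\lambda_a(F^{b_j}(u))|$. Summing over $j\ne a$ with $\sigma_{aj}=b_j$ gives \eqref{eq:pattern}. But $\rank M\le W+1$, which contradicts Theorem~\ref{thm:rank}.

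\emph{Step 3: descending into it.} Fix a hidden $a$ and some $G_0\in\cK_{va}$. Put $w^0=w^{G_0}$, and let $h_{k+1}$ be the next vector in the transcript of $(G_0,w^0)$. Let $G\in\cK_{va}$. Since $G$ agrees with $G_0$ on $U\setminus U_{va}$, and $w^0=1$ on $U_v$,
\[
\sum_{u\in U}w^0_u\big(F(z_{G_0}(u))-F(z_G(u))\big)=\sum_{u\in U_{va}}t_u\big(F^+(u)-F^-(u)\big)
\]
with $t_u\in\{0,\pm1\}$. As $a$ is hidden, the right side equals $\sum_ut'_uF(z_G(u))$ for some $t'$ supported on $U_v\setminus U_{va}$ with $|t'_u|\le\eta$. Therefore $w=w^0+t'$ satisfies
\[
\frac1{|U|}\sum_uw_uF(z_G(u))=\frac1{|U|}\sum_uw^0_uF(z_{G_0}(u))=(1,h_1,\dots,h_{k+1}).
\]
We have changed only weights that were equal to one, and the first coordinate shows that their sum is preserved. So $w$ is a weighting, and it equals one on $U_{va}$. Reading the other coordinates in order shows that the transcript of $(G,w)$ begins with $h_1,\dots,h_{k+1}$. This completes the induction.

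\emph{Step 4: maxima and minima.} A minimum is the negative of a maximum. Replace each pooled maximum $\max_u\phi(u)$ by
\[
\beta^{-1}\ln\Big(\frac1{|U|}\sum_uw_ue^{\beta\phi(u)}\Big),
\]
which differs from it by at most $\beta^{-1}\ln(|U|/(1-\eta))$. The new network can be written with $W$ means, by moving the logarithms into later layers, so \eqref{eq:collision} holds for it. By uniform continuity on compact sets and induction over the layers, its transcripts converge to the original ones as $\beta\to\infty$, uniformly in $(G,w)$. Pass to a subsequence along which $\omega$ is constant and $w^\pm$ converge. The original transcripts are continuous in $w$, so \eqref{eq:collision} holds for the original network.

\emph{Step 5: from weightings to prompts.} Let $w$ be $w^+$ or $w^-$. For large $m$, choose positive integers $m_u$ with sum $m$ and $m_u/m\to w_u/|U|$. Form a prompt of distinct inputs by placing $m_u$ points within distance $1/m$ of each $u\in U$. This is possible because $V$ has no isolated points. For large $m$, Lemma~\ref{lem:net} shows that each ball of radius $\delta/2$ meets at most one of these clusters, and each ball of radius $\delta$ centered in $V$ contains a whole cluster. Also $\max_um_u<C\min_um_u$. So the prompt is a $(\delta,C)$-discretization.

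By continuity, the transcripts of these prompts, labeled by $G_{\omega,+}$ and $G_{\omega,-}$ respectively, converge to the common transcript in \eqref{eq:collision}. At a query with $g_\omega(u_q)=H$, the two predictions therefore have the same limit. The correct answers are $H$ and $-H$, which contradicts $\eps<H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
A class containing two operators at distance two needs $W\ge1$. Let $n=\lfloor(P/2)^{1/r}\rfloor\ge P^{1/r}/4$. If $n=1$, the claimed bound is of constant order, and any class of $P$ operators of norm at most one that includes the constants $\pm1$ will do.

Suppose $n\ge2$. Choose $s\in K_1$ for which the interval $V(s)$ is nondegenerate. Let the $g_\omega(u)$ be tent functions of $u(s)$, of height one, on disjoint subintervals. Add arbitrary operators of norm at most one to the class \eqref{eq:hard} until it has $P$ members. Proposition~\ref{prop:lower} gives $2W\ge W+1\gtrsim_Cn/\log n$, and $\log n\le(\log P)/r$.
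\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}(b)]
Some $p$ point evaluations are linearly independent on the span of $V-V$. They map $V$ onto a convex subset of $\R^p$ with nonempty interior. After translating and scaling, we obtain a Lipschitz affine map $\pi$ with $\pi(V)\supset[0,1]^p$.

For each pair of integers $1\le r\le k$, choose an interval $I_{k,r}\subset(0,1)$ of length $1/(2k^3)$. The total length is $\sum_k1/(2k^2)<1$, so the intervals can be disjoint. The slab $I_{k,r}\times(0,1)^{p-1}$ contains $P_k=\lfloor2^k/(2k^3)\rfloor\,2^{k(p-1)}$ disjoint open cubes of side $2^{-k}$. Put $n=\lfloor(P_k/2)^{1/r}\rfloor$, and ignore the slab if $n<2$. Otherwise label $2n^r$ of its cubes $Q_{\omega,b}$. On each product $Q=Q_{\omega,b}\times Q_{\omega',+}$ of cubes from this slab, define
\[
g(\theta,t)=s^{\omega,b}_{\omega'}\,\dist_\infty\big((\theta,t),\R^{2p}\setminus Q\big).
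\]
Do this for all slabs, and set $g=0$ elsewhere. The products are disjoint and $g$ vanishes on their boundaries, so $g$ is $1$-Lipschitz in the maximum norm. Let $G_\theta(u)$ be the constant function $g(\theta,\pi(u))$. This is a Lipschitz family of uniformly Lipschitz operators.

Letting $\theta$ range over the centers of the labeled cubes in one slab gives the class \eqref{eq:hard}, with $g_\omega(u)=\dist_\infty(\pi(u),\R^p\setminus Q_{\omega,+})$ and $H=2^{-k-1}$. Given $r$ and a small $\eps$, choose $k$ with $2^{-k-2}\le\eps<2^{-k-1}$. Then $n\gtrsim_{p,r}(\eps^{-p}/k^3)^{1/r}$ and $\log n\le pk$. Proposition~\ref{prop:lower} gives the result.
\end{proof}

\section{Proofs of the Upper Bounds in Theorems~\ref{thm:finite} and~\ref{thm:param}}

The constructions use only mean pooling. The first lemma collects the discretization arguments that we take from \cite{source}.

\begin{lemma}\label{lem:probes}
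Fix $\cK$, $\tau>0$, $C>1$, finitely many distinct inputs $v_t\in V$ and a finite set $\by_0\subset K_2$. There are grids $\bx$ and $\by\supset\by_0$, numbers $\delta>0$ and $0<\alpha<1$, continuous maps $\Psi$ and $\rho_G$ for $G\in\cK$, and continuous functions $\varphi_t:\R^{|\bx|}\to[0,1]$ with disjoint compact supports, such that for all $G\in\cK$, $u\in V$ and $x_q\in K_2$:
\begin{enumerate}
\item[(i)] $\Psi(x_q)$ is a probability vector, and $|G(u)(x_q)-\Psi(x_q)\cdot G(u)(\by)|\le\tau$;
\item[(ii)] $|\rho_G(u(\bx))-G(u)(\by)|_\infty\le\tau$;
\item[(iii)] if $\varphi_t(u(\bx))>0$, then $\|G(u)-G(v_t)\|\le\tau/2$;
\item[(iv)] $\mu_t:=\frac1m\sum_i\varphi_t(u_i(\bx))\ge\alpha$ for every $(\delta,C)$-discretization.
\end{enumerate}
\end{lemma}

\begin{proof}
The outputs $G(u)$ form a compact, hence equicontinuous, subset of $C(K_2)$. A partition of unity subordinate to small balls around the points of a fine grid $\by$ gives (i).

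The class $\cK$ is equicontinuous on $V$. Choose $\varrho>0$ such that the $v_t$ are at least $2\varrho$ apart, and such that $\|u-u'\|\le\varrho$ implies $\|G(u)-G(u')\|\le\tau/2$ for all $G\in\cK$. Since $V$ is equicontinuous, a fine grid $\bx$ satisfies $\|u-u'\|\le|u(\bx)-u'(\bx)|_\infty+\varrho/2$ on $V$. Cover $V(\bx)$ by finitely many $\ell^\infty$ balls of radius $\varrho/2$ centered at points $\tilde u_j(\bx)$ with $\tilde u_j\in V$. For a subordinate partition of unity $\psi_j$, the map $\rho_G=\sum_j\psi_j\,G(\tilde u_j)(\by)$ satisfies (ii).

Let $\varphi_t$ equal one within distance $\varrho/4$ of $v_t(\bx)$ and vanish beyond distance $\varrho/2$. The supports are disjoint, and (iii) holds. Take $\delta=\varrho/4$ and cover $V$ by $S$ balls of radius $\delta/2$. One of them contains at least $m/S$ prompt inputs, so $B(v_t,\delta)$ contains at least $m/(CS)$. This gives (iv) with $\alpha=1/(CS)$.
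\end{proof}

Fix $\tau>0$. A \emph{test} is a function $T(G)=\pm(G(v)(y)-c)$, where $v\in V$, $y\in K_2$ and $c\in\R$. It \emph{fires} on $G$ if $T(G)\ge\tau$, and it is \emph{silent} if $T(G)\le-\tau$. A finite list of tests has \emph{outcome} $j$ if its $j$-th test fires and all earlier ones are silent, and outcome $\infty$ if all are silent. Otherwise the outcome is undefined.

A \emph{protocol} has $r$ rounds. In round $\ell$ it chooses $N_\ell$ lists as a function of the earlier outcomes, and learns their outcomes. At the end it names a member of $\cK$. A protocol involves finitely many tests, and we apply Lemma~\ref{lem:probes} to their inputs and evaluation points.

\begin{lemma}\label{lem:simulate}
For each protocol there is a mean-pooling network with layer widths $N_1,\dots,N_r$ and the following property. If all outcomes that the protocol meets on $G\in\cK$ are defined, and it names $G'$, then
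\[
\rho(u_q(\bx),h_1,\dots,h_r)=\rho_{G'}(u_q(\bx))
\]
on every $(\delta,C)$-discretization labeled by $G$.
\end{lemma}

\begin{proof}
Put $\lambda=\alpha/3$ and $\chi(s)=\min\{1,\max\{0,2s/\tau\}\}$. To a list of tests $T_j(G)=b_j(G(v_{t_j})(y_j)-c_j)$, with signs $b_j$, assign the scalar feature
\[
\sum_j\lambda^j\,\varphi_{t_j}(u(\bx))\,\chi\big(b_j(G(u)(y_j)-c_j)\big).
\]
This is a continuous function of the token. By Lemma~\ref{lem:probes}(iii), the mean of the $j$-th term is $\lambda^j\mu_{t_j}$ if $T_j$ fires and zero if it is silent. In all cases it lies in $[0,\lambda^j]$. So the pooled value lies in $[\alpha\lambda^j,2\lambda^j]$ for outcome $j$, and is zero for outcome $\infty$.

These compact sets are disjoint, because $2\lambda<\alpha$. Distinct histories of outcomes therefore correspond to disjoint compact boxes of transcripts. For each history choose a continuous function that is one on its box and zero on the other boxes of the same length. Use these functions as coefficients to select the features of the next layer and, after the last layer, the map $\rho_{G'}$.
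\end{proof}

A \emph{decision tree} is a finite binary tree with a test at each internal node. An operator moves to one child if the test fires and to the other if it is silent. It \emph{reaches a leaf} if one of these cases occurs at every node along the way.

\begin{lemma}\label{lem:search}
Consider a decision tree with at most $P$ leaves, and let $b\ge2$ be an integer. For every operator that reaches a leaf, $k$ rounds of $b-1$ lists locate that leaf within a set of at most $\lceil P/b^k\rceil$ leaves. All outcomes met are defined.
\end{lemma}

\begin{proof}
Order the leaves from left to right. For a chosen leaf, list the tests on the path to it, with signs such that firing means leaving the path. If $G$ reaches a leaf, the outcome is defined and identifies the first node, if any, at which $G$ leaves this path. Thus it compares the leaf of $G$ with the chosen leaf. In each round, use $b-1$ such comparisons to cut the current interval of leaves into $b$ nearly equal parts.
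\end{proof}

\begin{lemma}\label{lem:last}
Suppose that a set of tests, closed under change of sign, is given for a class of at most $P$ operators, $P\ge2$. Suppose that every test fires or is silent on every operator, and that any two operators are distinguished in this way by some test. Then $O(P/\log P)$ fixed lists identify the operator.
\end{lemma}

\begin{proof}
Partition the class into cells according to the outcomes of the lists chosen so far. For a subset $\mathcal H$ of the class, let $e(\mathcal H)$ be $|\mathcal H|$ minus the number of cells that meet $\mathcal H$. Let $e_0$ be this number for the whole class. We construct one further list that increases the number of cells by at least $\log(e_0+1)$.

Start with $\mathcal H$ equal to the whole class, and keep the old cells fixed during the construction. While $e(\mathcal H)>0$, choose a test that distinguishes two members of $\mathcal H$ in the same cell. Say that it splits $g\ge1$ of the intersections of $\mathcal H$ with cells. Its two sides $\mathcal H_\pm$ satisfy $e(\mathcal H_+)+e(\mathcal H_-)=e(\mathcal H)-g$. Append the test to the list, with the sign that makes the side $\mathcal H'$ with larger $e$ silent, and continue with $\mathcal H'$. Then
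\[
e(\mathcal H)+1\le2e(\mathcal H')+g+1\le2^g\big(e(\mathcal H')+1\big).
\]
The process ends at $e=0$, so the values of $g$ sum to at least $\log(e_0+1)$. Whenever step $j$ splits an old cell, that cell contains an operator with outcome $j$ and an operator with a later outcome. So the number of cells increases by at least this sum.

Each new list therefore lowers $e_0$ by at least $\log(e_0+1)$. After $\lceil2P/\log P\rceil$ lists we have $e_0\le\sqrt P$, and at most $\sqrt P$ further lists bring it to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
For each pair of operators choose a test that takes opposite signs on them and vanishes on no member of $\cK$. Take $\tau<\eps/2$ so small that every one of these tests fires or is silent on every operator. They yield a decision tree with one operator at each leaf.

Let $b=\lceil(P/\log P)^{1/r}\rceil$. By Lemma~\ref{lem:search}, $r-1$ rounds of $b-1$ lists leave at most $P'=\lceil b\log P\rceil$ candidates. Since $P'\ge P^{1/r}$, Lemma~\ref{lem:last} finishes in one round with $O(P'/\log P')=O(rb)$ lists. Lemma~\ref{lem:simulate} gives a network of width $O(rb)$ and error at most $2\tau$.
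\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}(a)]
Put $\vartheta=1/(8\log P)$, and let $J=O(\log^2P)$ be the least integer with $(1+\vartheta)^{J-1}\ge8P$. Let $\pi_1,\dots,\pi_J$ be probabilities proportional to $(1+\vartheta)^j$. Then
\begin{equation}\label{eq:geometric}
\pi_1\le\frac1{8P},\qquad\pi_j=\pi_1+\vartheta\sum_{i<j}\pi_i.
\end{equation}

We grow a random decision tree, starting with all $P$ centers at the root. A node whose centers have diameter at most $8J\tau$ is a leaf, and is labeled by one of them. At any other node, some evaluation $G(v)(y)$ varies by more than $8J\tau$ among its centers. Let $c$ be a median of these values. After a change of sign if necessary, some value exceeds $c+4J\tau$. Choose the interval
\[
S_j=\big(c+4\tau(j-1),\ c+4\tau j\big]
\]
with probability $\pi_j$, and place the threshold of the test at its midpoint. Discard the centers whose values lie in $S_j$. Send those above it to the upper child and those below it to the lower child. Both children are nonempty, and the upper child receives at most half of the centers. So the tree has at most $P$ leaves. A center visits at most $P$ nodes and moves to an upper child at most $\log P$ times.

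By \eqref{eq:geometric}, the conditional probability that a given center is discarded at a node is at most $\pi_1$ plus $\vartheta$ times its conditional probability of moving to the upper child. Summing along its path, it is discarded with probability at most $P\pi_1+\vartheta\log P\le1/4$. Take $S$ independent trees, where $S=O(\log P)$ is odd and $Pe^{-S/8}<1$. By Hoeffding's inequality, we can fix them so that every center survives in more than half.

Search each tree by Lemma~\ref{lem:search} with $b=\lceil P^{1/r}\rceil$. Apply Lemma~\ref{lem:probes} once to all the tests, and run the $S$ networks of Lemma~\ref{lem:simulate} in parallel. Let $\rho$ be the coordinatewise median of their branch outputs, which is continuous. The width is at most $Sr(b-1)\lesssim rP^{1/r}\log P$.

Let $G\in\cK$, and choose a center within $\tau$ of it. In a tree where this center survives, it stays at least $2\tau$ from each threshold on its path. So $G$ reaches the same leaf, and the corresponding branch output is within $(8J+2)\tau$ of $G(u_q)(\by)$ in every coordinate. This holds for more than half of the trees, and hence for the median. The final error is at most $(8J+3)\tau$, which is less than $A\tau\log^2P$ for a suitable $A$.

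For a Lipschitz family, take $P=\lceil1/\tau\rceil^p$ and $\tau=c_p\,\eps/\log^2(1/\eps)$ with $c_p>0$ sufficiently small.
\end{proof}

\section{Proof of Theorem~\ref{thm:attention}}

\emph{An identifying statistic.} By compactness, there are distinct inputs $v_1,\dots,v_l$ and a finite set $\by_0\subset K_2$ such that $F(G)=(G(v_t)(\by_0))_{t=1}^l$ distinguishes any two members of $\cK$ at distance at least $\eps/4$. Thus the compact set
\[
\mathcal D=\{F(G)-F(G'):G,G'\in\cK,\ \|G-G'\|\ge\eps/4\}
\]
does not contain zero. We claim that some matrix $A=(A_1,\dots,A_l)$ with $N-1$ rows vanishes nowhere on $\mathcal D$. If $\cK$ is finite, a generic single row does so.

For a Lipschitz family, $\mathcal D$ is covered by $O(s^{-2p})$ balls of radius $s$ centered in $\mathcal D$. Let $A$ be a standard Gaussian matrix with $2p+1$ rows. If $\|A\|\le B$ and $A$ vanishes somewhere on $\mathcal D$, then $|Az|\le Bs$ at some center $z$. The centers are bounded away from zero, so this has probability $O(s^{-2p}(Bs)^{2p+1})$. Letting $s\to0$ and then $B\to\infty$ proves the claim. Fix such an $A$, and fix $\zeta>0$ with $|Az|\ge\zeta$ on $\mathcal D$.

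\emph{The encoder.} Choose a further input $v_0$, and apply Lemma~\ref{lem:probes} to $v_0,\dots,v_l$ and $\by_0$ with a small $\tau<\eps/4$. We regard the $\varphi_t$ as functions of the token. Let $e_1,\dots,e_l$ be distinct unit vectors in $\R^2$. Choose a continuous key map with $|\mathsf k|\le1$ that equals $e_t$ on the support of $\varphi_t$ for $t\ge1$ and vanishes on the support of $\varphi_0$. For $\beta>0$ set
\[
\mathsf q=\beta\,\mathsf k,\qquad\mathsf v=\Big(\varphi_0,\ e^{-\beta}\sum_{t\ge1}\varphi_t\Big).
\]
Let $z_i$ lie in the support of $\varphi_t$, with $t\ge1$. The softmax normalization cancels in the quotient of the two coordinates of $a_i$, and
\[
\frac{a_{i,1}}{a_{i,2}}=\frac{\mu_0}{\sum_{s\ge1}e^{\beta(e_t\cdot e_s-1)}\mu_s}=(1+o(1))\,\frac{\mu_0}{\mu_t}\qquad\text{as }\beta\to\infty.
\]
The convergence is uniform over $(\delta,C)$-discretizations, because $\alpha\le\mu_s\le1$. Define
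\[
\Phi(z_i,a_i)=\Big(\varphi_0(z_i),\ \frac{a_{i,1}}{a_{i,2}}\sum_{t\ge1}\varphi_t(z_i)\,A_t\,G(u_i)(\by_0)\Big)\in\R\times\R^{N-1}.
\]
The first pooled coordinate is $\mu_0$. Dividing the others by it gives
\[
\widehat F=\sum_{t=1}^l(1+o(1))\,A_t\,\frac{\sum_i\varphi_t(z_i)\,G(u_i)(\by_0)}{\sum_i\varphi_t(z_i)}.
\]
By Lemma~\ref{lem:probes}(iii), taking first $\tau$ small and then $\beta$ large ensures that $|\widehat F-AF(G)|\le\zeta/4$ for all $G\in\cK$ and all $(\delta,C)$-discretizations. On these prompts the denominators satisfy $\mu_0\ge\alpha$ and $a_{i,2}\ge e^{-3\beta}\alpha$. Truncating them from below at these values makes all the maps continuous everywhere.

\emph{The decoder.} Cover the closed $\zeta/4$-neighborhood of $AF(\cK)$ by finitely many open balls of radius $\zeta/2$, centered at points $AF(G_j)$ with $G_j\in\cK$. For a subordinate partition of unity $\psi_j$, let
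\[
\rho(u_q(\bx),h)=\sum_j\psi_j(\widehat F)\,\rho_{G_j}(u_q(\bx)).
\]
If $\psi_j(\widehat F)>0$, then $|AF(G_j)-AF(G)|<\zeta$, and so $\|G_j-G\|<\eps/4$. By Lemma~\ref{lem:probes}(i) and (ii), the prediction error is at most $\eps/4+2\tau<\eps$. \qed

\end{document}
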